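# Electricity markets with thermal losses and production bounds: M-stationarity without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deregulated electricity market of Aussel, Červinka and Marechal, with convex quadratic bids, quadratic losses, finite positive production capacities and line capacities within their natural limits. Those authors proved that a variational equilibrium of the optimistic model is M-stationary if certain perturbation mappings are calm. We prove the same conclusion without the calmness assumption and without any substitute for it. We also show that their perturbation mappings are calm whenever all nodal prices are positive, even if dispatch and prices are not unique, and that calmness can fail at an equilibrium with zero prices. Finally, for a producer facing a positive price, we derive multiplier-free bounds on the markup. When neither production nor the bid is at an extreme, these bounds are strictly stronger than M-stationarity.

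**Mathematics Subject Classification.** 91B26, 90C30, 49J53.

**Keywords.** Electricity market, thermal losses, mathematical program with complementarity constraints, M-stationarity, calmness.

## 1. Introduction

In a liberalized electricity market, producers submit bids and an Independent System Operator (ISO) chooses the cheapest dispatch that the network permits. Each producer is paid the local price, which is a Lagrange multiplier of the ISO's problem. Replacing that problem by its KKT system turns the decision of each producer into a mathematical program with complementarity constraints (MPCC). A common solution of these programs is a variational equilibrium.

Henrion, Outrata and Surowiec [11] derived M(ordukhovich)-stationarity conditions for a market of this kind. Aussel, Červinka and Marechal [2] treated the model with thermal losses, bounds on production and flows, and payment at nodal prices. Their main result ([2], Thm. 3.2) assumes that a perturbation mapping of the KKT system is calm for every producer.

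The known ways of verifying this assumption are collected in ([2], Sect. 3.2). Without losses, it holds if only linear coefficients are bid, by Robinson's theorem [15], or if all bids are positive ([11], Prop. 5.2). With losses, one needs linear independence of the active constraints together with the strong second-order sufficient condition, which forces dispatch and prices to be unique. Otherwise one has to check a generalized Mangasarian–Fromovitz condition point by point. In general, calmness of a KKT system with nonunique multipliers is a restrictive requirement [1], and this has motivated multiplier-free formulations [10]. Here the multipliers cannot be eliminated, since they enter the profits. Recent work on markets with losses [6] approaches first order conditions through uniqueness of the ISO's response, under Slater's condition and nondegeneracy assumptions.

Our aim is to remove the calmness assumption. Under the standing assumptions (2.1) on the data, we prove the following.

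* Every variational equilibrium is M-stationary (Thm. 3.2). Bids may be flat, zero or negative, lines may be lossy or lossless, and any bounds may be active.
* The perturbation mappings of [2] are calm at every KKT point with positive prices (Thm. 3.3). At zero prices this can fail, even at an equilibrium (Ex. 3.7).
* At a positive price, the markup of a producer is bounded in terms of two effective resistances of the network (Thm. 3.6). Away from the production limits and the extreme bids, these bounds imply M-stationarity and can reject M-stationary points.

The proof of calmness starts from Ekeland's principle, following the scheme used for pseudo-normality in [4]; for that notion see also [3, 5, 12]. It then uses the orthogonality of flows and potential differences familiar from monotone networks [13]. The new step is an estimate showing that the losses are negligible on the support of an abnormal multiplier. Zero prices need a separate argument, which uses the global optimality of the producers' decisions.

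Section 2 recalls the model and establishes some properties of prices. Section 3 contains the main results and the examples. Calculations for one example are given in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for a unit coordinate vector, $T_\Omega$ and $N_\Omega$ for the tangent and limiting normal cones, and $K^\circ$ for the polar cone. Inequalities between vectors hold componentwise. The coderivative of a multifunction $\Phi$ is
$$D^*\Phi(z,y)(\eta)=\{v \mid (v,-\eta)\in N_{\operatorname{Gph}\Phi}(z,y)\}.$$
A multifunction $\Psi$ is *calm* at $(0,w^*)\in\operatorname{Gph}\Psi$ if, for some $\kappa$, one has $\operatorname{dist}(w,\Psi(0))\le\kappa|p|$ for all small $p$ and all $w\in\Psi(p)$ near $w^*$.

## 2. The electricity market with transmission losses and production bounds

### 2.1. Model and notation

Let $\mathcal N$ be the set of nodes, with one producer at each, and let $\mathcal L$ be the set of lines. A line $e=jl$ leaves node $j$ and enters node $l\ne j$. The incidence matrix $\Delta=(\delta_{je})$ thus has $\delta_{je}=-1$ and $\delta_{le}=1$. We use the following data.

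* $D_j$ is the demand and $\overline Q_j$ the production capacity at node $j$.
* $L_e$ is the loss coefficient of line $e$, and $[\underline T_e,\overline T_e]$ is the range of its flow.
* $C_j(q_j)=A_jq_j+B_jq_j^2$ is the true cost of producer $j$.
* $X_j=\mathcal A_j\times\mathcal B_j=[\underline A_j,\overline A_j]\times[\underline B_j,\overline B_j]\neq\emptyset$ is the set of admissible bids $x_j=(a_j,b_j)$.

Throughout the paper, all data are finite and
$$\overline Q_j>0,\quad \underline B_j\ge0,\quad L_e\ge0,\quad \underline T_e\le0\le\overline T_e,\quad -1\le L_e\underline T_e,\quad L_e\overline T_e\le1. \tag{2.1}$$
The last two conditions are the natural bounds ([2], (2.5)). We assume neither connectedness of the network nor any sign of $D_j$, $A_j$, $B_j$, $a_j$.

We collect productions and flows in $u=(q,t)$, indexed by $\mathcal K=\mathcal N\cup\mathcal L$. Put $\underline u=(0,\underline T)$, $\overline u=(\overline Q,\overline T)$ and $U=[\underline u,\overline u]$. The losses and the nodal balances are
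$$\ell_j(t)=\tfrac12\sum_{e}|\delta_{je}|L_et_e^2,\qquad h(u)=q+\Delta t-\ell(t)-D.$$
Given the bids $x$, the ISO solves the convex program
$$ISO(x)\qquad \min_u\ \varphi(x,u):=\sum_j(a_jq_j+b_jq_j^2)\quad\text{s.t.}\quad u\in U,\ \ h(u)\ge0 .$$

### 2.2. Variational equilibria

Let $\gamma=(\mu,\beta)$ and $\bar\gamma=(\bar\mu,\bar\beta)$ be the multipliers of the lower and upper bounds, and let $\lambda$ be the vector of prices. Write $z=(u,\gamma,\bar\gamma,\lambda)$ and $w=(x,z)$. We call $w$ a *KKT point* if
$$E(w):=\nabla_u\varphi(x,u)-\nabla h(u)^\top\lambda-\gamma+\bar\gamma=0, \tag{2.2}$$
$$0\le\gamma\perp u-\underline u\ge0,\qquad 0\le\bar\gamma\perp\overline u-u\ge0, \tag{2.3}$$
$$0\le\lambda\perp h(u)\ge0. \tag{2.4}$$
For a node $j$ and a line $e=jl$, the components of $E$ are
$$E_j=a_j+2b_jq_j-\lambda_j-\mu_j+\bar\mu_j,\qquad E_e=\lambda_j(1+L_et_e)-\lambda_l(1-L_et_e)-\beta_e+\bar\beta_e .$$
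Up to the order of components, this is the generalized equation $0\in F(w)+\mathcal Q(z)$ of ([2], (2.8)), where
$$F(w)=(E(w),\,u-\underline u,\,\overline u-u,\,h(u)),\qquad \mathcal Q(z)=\{0\}\times N_{\mathbb R^s_+}(\gamma,\bar\gamma,\lambda),\qquad s=2|\mathcal K|+|\mathcal N|.$$
For a closed set $X$ of bid profiles, define
$$\Psi_X(p)=\{w\mid x\in X,\ p\in F(w)+\mathcal Q(z)\}.$$
Given $x^*$, the mapping $\Psi_i$ of [2] corresponds to $X=\{x\mid x_{-i}=x^*_{-i}\}$. Including the bid bounds gives $X^i=\{x\mid x_i\in X_i,\ x_{-i}=x_{-i}^*\}$. As in ([2], (3.1)), producer $i$ solves the optimistic problem
$$MPCC_i\qquad\min_w\ f_i(w):=C_i(q_i)-\lambda_iq_i\quad\text{s.t.}\quad w\in\Psi_{X^i}(0).$$

**Definition 2.1.** A point $w^*$ is a *variational equilibrium* if it is a global solution of $MPCC_i$ for every $i\in\mathcal N$.

At a KKT point $w^*$ we use the following notation.

* $J=\nabla h(u^*)=(I\ \ G)$. For $e=jl$, column $e$ of $G$ has the entries $G_{je}=-1-L_et_e^*$ and $G_{le}=1-L_et_e^*$, and zeros elsewhere.
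* $\Theta=\nabla_uE(w^*)=\operatorname{diag}(\theta_k)$, where $\theta_j=2b_j^*$ and $\theta_e=L_e(\lambda_j^*+\lambda_l^*)$.
* $m_i=\lambda_i^*-A_i-2B_iq_i^*$ is the markup of producer $i$.
* An index $k\in\mathcal K$ is *free* if $\underline u_k<u_k^*<\overline u_k$.

### 2.3. Properties of prices

**Lemma 2.2.** *Let $w^*$ be a KKT point and $e=jl$. If $e$ is free, or if $\lambda_j^*,\lambda_l^*>0$, then $G_{je}<0<G_{le}$.*

*Proof.* By (2.1), $G_{je}\le0\le G_{le}$. If $G_{le}=0$, then $t_e^*=\overline T_e>0$. Thus $e$ is not free, $\beta_e^*=0$, and $E_e=0$ reads $2\lambda_j^*+\bar\beta_e^*=0$. Hence $\lambda_j^*=0$. The case $G_{je}=0$ is symmetric. □

The next lemma shows that positive prices are the usual situation. A related statement is ([6], Prop. 3.1).

**Lemma 2.3.** *Let $w$ be a KKT point with $a\ge0$, $b\ge0$ and $a+b>0$. Assume either that $D>0$, or that the network is connected, $0\ne D\ge0$ and $\underline T<0<\overline T$. Then $\lambda>0$.*

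*Proof.* Let $Z=\{j\mid\lambda_j=0\}$. For $j\in Z$, the equation $E_j=0$ forces $q_j=0$. Let $\partial Z$ be the set of lines with exactly one end in $Z$, and take $e=jl\in\partial Z$. If $j\in Z$, then $\bar\beta_e-\beta_e=\lambda_l(1-L_et_e)$, so $t_e=\overline T_e$. Likewise $t_e=\underline T_e$ if $l\in Z$. Therefore
$$0\le\sum_{j\in Z}h_j(u)\le-\sum_{j\in Z}D_j-\sum_{e\in\partial Z}|t_e| .$$
Under either assumption this is possible only for $Z=\emptyset$. □

The existence of an equilibrium already implies a Slater condition.

**Lemma 2.4.** *If a variational equilibrium exists, then*
$$h(u)>0\quad\text{for some }u\in U. \tag{2.5}$$
*Consequently, $ISO(x)$ has a solution with KKT multipliers for every admissible $x$.*

*Proof.* Let $w^*$ be an equilibrium and suppose that (2.5) fails. Separate the convex set $\{r\mid r\le h(u)\text{ for some }u\in U\}$ from the open positive orthant. We obtain $0\ne\omega\ge0$ with $\omega^\top h\le0$ on $U$. Hence $\omega^\top h(u^*)=0$, and $u^*$ maximizes $\omega^\top h$ over $U$. Thus $J^\top\omega=\bar\chi-\chi$, where $\chi,\bar\chi\ge0$ are supported on the active lower and upper bounds, respectively.

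Adding $(\chi,\bar\chi,\omega)$ to $(\gamma^*,\bar\gamma^*,\lambda^*)$ gives another KKT point. Choose $j$ with $\omega_j>0$. Then $\bar\chi_j>0$, so $q_j^*=\overline Q_j>0$, and the new point has a smaller value of $f_j$. This is a contradiction.

The last assertion follows from compactness of $U$ and the KKT theorem for convex programs. □

## 3. First order analysis of the equilibria

### 3.1. M-stationarity conditions

Write $\Gamma(r,r')=D^*N_{\mathbb R_+}(r,r')$ for $r\ge0\ge r'$ with $rr'=0$. The relation $v\in\Gamma(r,r')(\eta)$ means that

* $v=0$, if $r>0$;
* $\eta=0$, if $r'<0$;
* $v\eta=0$ or $v,\eta<0$, if $r=r'=0$.

In particular, for all real $v$ and $\eta$,
$$0\in\Gamma(r,r')(0),\qquad 0\in\Gamma(r,0)(\eta),\qquad v\in\Gamma(0,r')(0). \tag{3.1}$$

A KKT point $w^*$ with admissible bids is *M-stationary for producer $i$* if there are $v,\eta,\bar\eta\in\mathbb R^{\mathcal K}$ and $\zeta\in\mathbb R^{\mathcal N}$ such that
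$$-v_i\in N_{\mathcal A_i}(a_i^*),\qquad -2q_i^*v_i\in N_{\mathcal B_i}(b_i^*), \tag{3.2}$$
$$0=-m_i\mathbf e_i+\Theta v+J^\top\zeta+\eta-\bar\eta, \tag{3.3}$$
$$v_k\in\Gamma(\gamma_k^*,\underline u_k-u_k^*)(\eta_k),\qquad -v_k\in\Gamma(\bar\gamma_k^*,u_k^*-\overline u_k)(\bar\eta_k)\qquad(k\in\mathcal K), \tag{3.4}$$
$$(q_i^*\mathbf e_i+Jv)_j\in\Gamma(\lambda_j^*,-h_j(u^*))(\zeta_j)\qquad(j\in\mathcal N). \tag{3.5}$$
It is *M-stationary* if this holds for every $i$. These are conditions (3.3)–(3.12) of [2], with $v=(v_q,v_t)$, $\eta=(v_\mu,v_\beta)$, $\bar\eta=(v_{\bar\mu},v_{\bar\beta})$ and $\zeta=v_\lambda$.

We use the following standard multiplier rule.

**Proposition 3.1** ([14, 18]). *Let $f$ and $F$ be continuously differentiable and let $X$ be closed. Suppose that $w^*$ locally minimizes $f$ on $\Psi_X(0)$ and that $\Psi_X$ is calm at $(0,w^*)$. Then there is a vector $\vartheta$ with*
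$$0\in\nabla_xf(w^*)+\nabla_xF(w^*)^\top\vartheta+N_X(x^*),$$
$$0\in\nabla_zf(w^*)+\nabla_zF(w^*)^\top\vartheta+D^*\mathcal Q(z^*,-F(w^*))(\vartheta).$$

For $f=f_i$, $X=X^i$ and $\vartheta=(v,\eta,\bar\eta,\zeta)$, these inclusions are (3.2)–(3.5). Our main result is the following.

**Theorem 3.2.** *Under the standing assumptions (2.1), every variational equilibrium is M-stationary. Moreover, every local solution $w^*$ of $MPCC_i$ with $\lambda_i^*>0$ is M-stationary for producer $i$.*

The proof is given in Section 3.3.

### 3.2. Calmness at positive prices

The next theorem allows any number of bids to vary. It therefore also applies to a firm that owns several plants.

**Theorem 3.3.** *Let $X=\prod_j(\mathcal A_j'\times\mathcal B_j')$ be a product of nonempty closed intervals, possibly unbounded or reduced to points. Let $w^*\in\Psi_X(0)$ satisfy $b^*\ge0$ and $\lambda^*>0$. Assume that no node $j$ satisfies all of*
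$$b_j^*=q_j^*=0,\qquad \mathcal B_j'\ne\{0\},\qquad \lambda_j^*=a_j^*\text{ is an endpoint of }\mathcal A_j'. \tag{3.6}$$
*Then $\Psi_X$ is calm at $(0,w^*)$. In particular, the mappings $\Psi_i$ of [2] are calm at every KKT point with $b^*\ge0$ and $\lambda^*>0$.*

*Proof.* For $\Psi_i$ we have $\mathcal A_i'=\mathbb R$ and $\mathcal B_j'=\{b_j^*\}$ for $j\neq i$, so (3.6) never occurs. It remains to prove the first assertion.

*Step 1: reduction to an error bound.* Let $\Omega$ be the closed set of all $w$ with $x\in X$, $\lambda\ge0$ and (2.3). Put
$$R(w)=(E(w),h(u)),\qquad S=\{w\in\Omega\mid R(w)=0\}\subset\Psi_X(0).$$
Since $\lambda^*>0$, we have $w^*\in S$. It suffices to find $\kappa$ such that
$$\operatorname{dist}(w,S)\le\kappa|R(w)|\quad\text{for all }w\in\Omega\text{ near }w^*. \tag{3.7}$$

Indeed, let $p$ be small and let $w\in\Psi_X(p)$ be near $w^*$. Then $\lambda>0$, so $|R(w)|\le|p|$, and (2.3) holds with the bounds shifted by components of $p$. Replace $u_k$ by $\underline u_k$ if $\gamma_k>0$, by $\overline u_k$ if $\bar\gamma_k>0$, and by its projection onto $[\underline u_k,\overline u_k]$ otherwise. For small $p$, both multipliers can be positive only if $\underline u_k=\overline u_k$, so this rule is consistent. The resulting point lies in $\Omega$ and is within $|p|$ of $w$. As $R$ is locally Lipschitz, (3.7) gives calmness.

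*Step 2: an abnormal multiplier.* Suppose that (3.7) fails. Then there are $\tilde w^n\to w^*$ in $\Omega$ with $d_n:=\operatorname{dist}(\tilde w^n,S)>n|R(\tilde w^n)|$. Ekeland's principle yields $w^n\in\Omega$ with $|w^n-\tilde w^n|\le d_n/2$ which minimizes
$$|R(w)|+\tfrac2n|w-w^n|$$
over $\Omega$. Thus $w^n\to w^*$ and $\varepsilon_n:=|R(w^n)|>0$.

Pass to a subsequence along which $R(w^n)/\varepsilon_n$ converges to a unit vector $(y,\omega)\in\mathbb R^{\mathcal K}\times\mathbb R^{\mathcal N}$, and along which the same inequalities defining $\Omega$ are active. Then
$$y^\top E(w^n)+\omega^\top h(u^n)=\varepsilon_n(1+o(1)). \tag{3.8}$$
We shall prove that the left-hand side is $o(\varepsilon_n)$.

Call an increase or a decrease of a single coordinate *admissible* if a small move of this kind from $w^n$ stays in $\Omega$. This notion does not depend on $n$. Passing to the limit in the minimality of $w^n$, we see that the derivative of $y^\top E+\omega^\top h$ at $w^*$ is nonnegative along every admissible move. The partial derivatives are as follows.

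| variable | $a_j$ | $b_j$ | $u$ | $\gamma$ | $\bar\gamma$ | $\lambda$ |
|---|---|---|---|---|---|---|
| derivative | $y_j$ | $2q_j^*y_j$ | $\alpha:=\Theta y+J^\top\omega$ | $-y$ | $y$ | $-Jy$ |

All moves of $\lambda$ are admissible, so $Jy=0$.

Suppose that $y_k>0$. Increasing $\gamma_k$ is not admissible, so $u_k^n>\underline u_k$ and hence $\gamma_k^n=0$. Decreasing $\bar\gamma_k$ is not admissible, so $\bar\gamma_k^n=0$. It follows that decreasing $u_k$ is admissible, whence $\alpha_k\le0$. The case $y_k<0$ is symmetric. Therefore
$$y_k\ne0\ \Longrightarrow\ \gamma_k^n=\bar\gamma_k^n=\gamma_k^*=\bar\gamma_k^*=0\ \text{ and }\ \alpha_ky_k\le0. \tag{3.9}$$
Summing gives $0\ge y^\top\alpha=y^\top\Theta y$. Since all $\theta_k\ge0$, we obtain $\Theta y=0$ and $\alpha=J^\top\omega$.

If $\alpha_k\neq0$, then $u_k^n$ lies at a bound, and this bound is the same for all $n$. Hence
$$(J^\top\omega)_k\ne0\ \Longrightarrow\ u_k^n=u_k^*. \tag{3.10}$$

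*Step 3: the first term of (3.8) vanishes.* Let $j$ be a node with $y_j\ne0$. Then $b_j^*=0$, and (3.9) gives $\lambda_j^*=a_j^*$. The derivative with respect to $a_j$ is nonzero, so $a_j^n=a_j^*$ is an endpoint of $\mathcal A_j'$. If $q_j^*\ne0$, the same reasoning gives $b_j^n=b_j^*=0$. If $q_j^*=0$, then $\mathcal B_j'=\{0\}$, because (3.6) is excluded. In both cases $E_j(w^n)=\lambda_j^*-\lambda_j^n$.

Let $e$ be a line with $y_e\ne0$. Then $\theta_e=0$, so $L_e=0$ and column $e$ of $\nabla h$ is constant.

By (3.9), we conclude that $E_k(w^n)=(J^\top(\lambda^*-\lambda^n))_k$ whenever $y_k\ne0$. Thus
$$y^\top E(w^n)=(\lambda^*-\lambda^n)^\top Jy=0.$$

*Step 4: the second term of (3.8) is $o(\varepsilon_n)$.* Since $h(u^*)=0$, we have exactly
$$h(u^n)=J(u^n-u^*)-\ell(t^n-t^*).$$
By (3.10), $\omega^\top h(u^n)=-\omega^\top\ell(t^n-t^*)$.

Let $W=\{j\mid\omega_j\ne0\}$. For $j\in W$ we have $(J^\top\omega)_j=\omega_j\neq0$, so $q_j^n=q_j^*$. If a line $e$ has exactly one end $j$ in $W$, then $(J^\top\omega)_e=G_{je}\omega_j\ne0$ by Lemma 2.2, so $t_e^n=t_e^*$.

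Let $\sigma^n$ equal $t^n-t^*$ on the lines with both ends in $W$, and zero on the other lines. Put $\delta^n=(0,\sigma^n)$ and $r^n=h(u^*+\delta^n)$. By the preceding paragraph, $r_j^n=h_j(u^n)$ for $j\in W$, while $r_j^n=0$ for $j\notin W$. Therefore
$$|r^n|\le\varepsilon_n,\qquad \omega^\top h(u^n)=-\omega^\top\ell(\sigma^n). \tag{3.11}$$

The mapping $h$ is quadratic, and column $e$ of $\nabla h$ depends only on $t_e$. Hence
$$J\delta^n=r^n+\ell(\sigma^n),\qquad \nabla h(u^n)\delta^n=r^n-\ell(\sigma^n).$$
By (2.3), $\bar\beta_e-\beta_e$ is normal to $[\underline T_e,\overline T_e]$ at $t_e$, both at $w^n$ and at $w^*$. Monotonicity of the normal cone mapping gives
$$(\delta^n)^\top\big(E(w^n)-E(w^*)\big)\ \ge\ -(\lambda^n)^\top\nabla h(u^n)\delta^n+(\lambda^*)^\top J\delta^n=(\lambda^n+\lambda^*)^\top\ell(\sigma^n)-(\lambda^n-\lambda^*)^\top r^n .$$
Consequently,
$$(\lambda^*)^\top\ell(\sigma^n)\le\varepsilon_n\big(|\sigma^n|+|\lambda^n-\lambda^*|\big)=o(\varepsilon_n).$$
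As $\lambda^*>0$ and $\ell\ge0$, we obtain $\ell(\sigma^n)=o(\varepsilon_n)$. Together with (3.11) and Step 3, this contradicts (3.8). □

By Lemma 2.3, all the mappings $\Psi_i$ are therefore calm at every KKT point as soon as demands are positive and bids are nonnegative and nonzero.

**Remark 3.4.** The case (3.6) has to be excluded. Join two nodes by a lossless line $12$ with bounds $\pm2$, and let $D=(0,1)$ and $\overline Q=(2,2)$. Fix $x_2=(1,0)$ and let $x_1\in[1,2]\times[0,1]$. Consider $x_1^*=(1,0)$, $q^*=(0,1)$, $t^*=0$, $\lambda^*=(1,1)$. All nearby KKT points satisfy $b_1q_1=0$. However, taking $b_1=q_1=t=\varepsilon$ and $q_2=1-\varepsilon$ leaves a residual of only $2\varepsilon^2$. As we shall see, this exception does not affect stationarity.

### 3.3. Proof of the main theorem

Given a KKT point $w^*$, let $P=\{j\mid\lambda_j^*>0\}$. The *submarket on $P$* consists of these nodes and the lines with both ends in $P$. The contributions of all other lines, evaluated at $t^*$, are absorbed into the demands. This submarket satisfies (2.1), and the restriction $w_P^*$ of $w^*$ is a KKT point of it with positive prices.

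**Lemma 3.5.** *Let $i\in P$.*

(i) *If $w^*$ is a local solution of $MPCC_i$, then $w_P^*$ is a local solution of $MPCC_i$ in the submarket.*

(ii) *If $w_P^*$ is M-stationary for $i$ in the submarket, then $w^*$ is M-stationary for $i$.*

*Proof.* Let $e$ be a line with exactly one end $j$ in $P$. The equation $E_e(w^*)=0$ reads $\bar\beta_e^*-\beta_e^*=G_{je}\lambda_j^*$. So either $G_{je}=0$, or one of $\beta_e^*,\bar\beta_e^*$ is positive.

(i) Complete a KKT point of the submarket near $w_P^*$ by the remaining components of $w^*$. Only the equations $E_e=0$ for the lines just considered can fail, and their residual is $G_{je}(\lambda_j^*-\lambda_j)$. If it is nonzero, a small change of the positive multiplier removes it. We obtain a KKT point near $w^*$ with the same value of $f_i$.

(ii) Extend $(v,\eta,\bar\eta,\zeta)$ by zero. By (3.1), only the rows of (3.3) belonging to the same lines can fail. Such a row reads $G_{je}\zeta_j+\eta_e-\bar\eta_e=0$. If $G_{je}\ne0$, then a bound of $e$ is active. Since $v_e=0$, (3.1) allows us to choose the corresponding $\eta_e$ or $\bar\eta_e$ so that the row holds. □

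*Proof of Theorem 3.2.* **Positive price.** Let $w^*$ be a local solution of $MPCC_i$ with $\lambda_i^*>0$. By Lemma 3.5 we may assume that $\lambda^*>0$.

If $q_i^*>0$, then Theorem 3.3 applies to $X^i$, and Proposition 3.1 gives (3.2)–(3.5). If $q_i^*=0$, we apply both results to $X^i\cap\{b_i=b_i^*\}$. This gives all the conditions except the second inclusion in (3.2), which is trivial when $q_i^*=0$.

**Zero price.** Let now $w^*$ be a variational equilibrium with $\lambda_i^*=0$, and put $c=C_i'(q_i^*)=-m_i$. It suffices to find $v$ and $\zeta$ satisfying (3.2) and the following three conditions.

(a) $v_k=0$ whenever $k$ is not free.

(b) $(c\,\mathbf e_i+\Theta v+J^\top\zeta)_k=0$ whenever $k$ is free.

(c) For every node $j$, either $\lambda_j^*=\zeta_j=0$ or $h_j(u^*)=(q_i^*\mathbf e_i+Jv)_j=0$.

Indeed, for free $k$ we take $\eta_k=\bar\eta_k=0$. For every other $k$, we solve row $k$ of (3.3) with the variable $\eta_k$ or $\bar\eta_k$ of an active bound, and set the other one to zero. Then (3.4) and (3.5) follow from (3.1). By (2.4), condition (c) holds at $j$ whenever $\zeta_j=(q_i^*\mathbf e_i+Jv)_j=0$.

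If $c=0$ or $i$ is not free, take $v=0$ and $\zeta=0$. From now on, let $c\ne0$ and $0<q_i^*<\overline Q_i$. Then $a_i^*+2b_i^*q_i^*=0$.

*Step 1: if $c<0$, then $b_i^*>0$ and $x_i^*=(\underline A_i,\underline B_i)$.* Otherwise, for small $\varepsilon>0$, there is an admissible bid with $a_i+2b_i(q_i^*+\varepsilon)=0$. To obtain it, keep $x_i^*$ if $b_i^*=0$, and lower $a_i$ or $b_i$ if $b_i^*>0$. Since $\lambda_i^*=0$, raising $q_i$ by $\varepsilon$ with this bid gives a KKT point. It has a smaller value of $f_i$, a contradiction.

*Step 2: if $c>0$, then $x_i^*=(\overline A_i,\overline B_i)$.* Otherwise choose admissible $x_i^n\to x_i^*$ with $x_i^n\ge x_i^*$ and $x_i^n\ne x_i^*$. By Lemma 2.4 there are KKT points $w^n$ with bids $(x_i^n,x_{-i}^*)$.

Adding the optimality inequalities of $u^n$ and $u^*$ in their ISO problems gives $\psi_n(q_i^n)\le\psi_n(q_i^*)$, where
$$\psi_n(q)=(a_i^n-a_i^*)q+(b_i^n-b_i^*)q^2 .$$
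This function is strictly increasing on $\mathbb R_+$, so $q_i^n\le q_i^*$. Along a subsequence, $u^n$ converges to a solution $u'$ of $ISO(x^*)$.

Suppose that $q_i'<q_i^*$. Every point of the segment $[u^*,u']$ solves the convex program $ISO(x^*)$, and hence admits the multipliers $(\gamma^*,\bar\gamma^*,\lambda^*)$. Points of the segment close to $u^*$ give a smaller value of $f_i$, which is impossible.

Thus $q_i^n\to q_i^*$. For large $n$, there are two cases. If $q_i^n<q_i^*$, then $f_i(w^n)\le C_i(q_i^n)<C_i(q_i^*)$. If $q_i^n=q_i^*$, then $\lambda_i^n=a_i^n+2b_i^nq_i^*>0$, and again $f_i(w^n)<C_i(q_i^*)$. Since $f_i(w^*)=C_i(q_i^*)$, both cases contradict global optimality.

*Step 3: the case $b_i^*>0$.* Take $v=-\frac{c}{2b_i^*}\mathbf e_i$ and $\zeta=0$. Conditions (a)–(c) hold, and (3.2) follows from Steps 1 and 2.

*Step 4: the case $b_i^*=0$.* By Steps 1 and 2, $c>0$ and $x_i^*=(\overline A_i,\overline B_i)$. Let $W$ be the connected component of $i$ in the graph of free lines. Let $\mathcal L_W$ be the set of its free lines, and let $G_W$ be the $W\times\mathcal L_W$ submatrix of $G$.

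By Lemma 2.2, each column of $G_W$ has exactly two nonzero entries. Since $W$ is connected, a vector of $\ker G_W^\top$ that vanishes at one node vanishes everywhere. In particular, this kernel has dimension at most one. The restriction of $\lambda^*$ to $W$ belongs to it, so $\lambda^*=0$ on $W$.

Let $Y$ be the set of free nodes $j\in W$ with $b_j^*=0$, and note that $i\in Y$. A small change of the variables $q_j$ ($j\in Y$) and $t_e$ ($e\in\mathcal L_W$) preserves (2.2) and (2.3). It also leaves $h_j$ unchanged for $j\notin W$. Therefore $u^*$ locally minimizes $C_i(q_i)$ in these variables, subject only to $h_j\ge0$ for $j\in W$. The Fritz John theorem gives $\omega_0\ge0$ and $\omega\in\mathbb R^W_+$, not both zero, with
$$\omega_i=\omega_0c,\qquad \omega_j=0\ \ (j\in Y\setminus\{i\}),\qquad G_W^\top\omega=0,\qquad \omega_jh_j(u^*)=0\ \ (j\in W).$$
Hence $\omega\ne0$, so $\omega>0$ and $\omega$ spans $\ker G_W^\top$. It follows that $Y=\{i\}$ and that $h(u^*)=0$ on $W$. We normalize $\omega_i=c$.

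Set $\zeta=-\omega$ on $W$ and $\zeta=0$ elsewhere. Set $v_j=\omega_j/(2b_j^*)$ for free $j\in W\setminus\{i\}$, and $v_j=0$ for all other nodes $j\ne i$. Finally, let
$$v_i=-q_i^*-\frac1c\sum_{j\in W\setminus\{i\}}\omega_jv_j<0 .$$
The vector $(q_i^*\mathbf e_i+v)_W$ is orthogonal to $\omega$, so it lies in the range of $G_W$. We can therefore choose the line components of $v$, supported on $\mathcal L_W$, so that $q_i^*\mathbf e_i+Jv=0$.

Conditions (a) and (c) are now immediate. Condition (b) holds at the free nodes by construction. It holds on $\mathcal L_W$ because $\theta_e=0$ there and $G_W^\top\omega=0$. It holds on the other free lines because they have no end in $W$. Finally, (3.2) follows from $v_i<0$ and $x_i^*=(\overline A_i,\overline B_i)$. □

The assumption $\overline Q_j>0$ was needed only in Lemma 2.4. Hence Theorem 3.2 also holds for networks with pure load nodes ($\overline Q_j=0$), provided that (2.5) is satisfied.

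### 3.4. Multiplier-free conditions

Calmness also yields conditions sharper than M-stationarity. Let $w^*$ be a KKT point with admissible bids and $\lambda_i^*>0$. In this subsection, $\mathcal K$, $J$ and $\Theta$ refer to the submarket on $P$. Define the critical cones
$$K_k=\{y\in T_{[\underline u_k,\overline u_k]}(u_k^*)\mid(\bar\gamma_k^*-\gamma_k^*)y=0\},$$
and, with the convention $\inf\emptyset=+\infty$, the numbers
$$\rho_i^\pm=\inf\Big\{\sum_{k\ne i}\theta_ky_k^2\ \Big|\ Jy=0,\ \ y_i=\pm1,\ \ y_k\in K_k\ (k\ne i)\Big\}. \tag{3.12}$$

These numbers may be read as effective resistances of a network in which degenerate bounds act as diodes. Relating markups to the slope of residual demand is a classical idea. See [16] for networks with transmission constraints, and [8] for markups caused by losses. The result below requires neither differentiability nor uniqueness of the ISO's response.

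**Theorem 3.6.** *Let $w^*$ be a variational equilibrium with $\lambda_i^*>0$.*

(i) *If $q_i^*>0$ and $\lambda_i^*<\overline A_i+2\overline B_iq_i^*$, then $\rho_i^-<\infty$ and $m_i\ge\rho_i^-q_i^*$.*

(ii) *If $q_i^*<\overline Q_i$, $\lambda_i^*>\underline A_i+2\underline B_iq_i^*$ and $\rho_i^+<\infty$, then $m_i\le\rho_i^+q_i^*$.*

*In particular, if $0<q_i^*<\overline Q_i$ and $x_i^*$ is neither $(\underline A_i,\underline B_i)$ nor $(\overline A_i,\overline B_i)$, then*
$$\rho_i^-q_i^*\le m_i\le\rho_i^+q_i^*. \tag{3.13}$$
*Conversely, any KKT point with admissible bids which satisfies $\lambda_i^*>0$, $0<q_i^*<\overline Q_i$ and (3.13) is M-stationary for producer $i$.*

*Proof.* Inspection of the possible cases in one dimension gives the following fact.

(∗) Near the point $(u_k^*,\bar\gamma_k^*-\gamma_k^*)$, the graph of $N_{[\underline u_k,\overline u_k]}$ coincides with the translate of the graph of $N_{K_k}$ by that point.

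Call a pair $(y,\pi)$ a *response* if
$$Jy=0,\qquad y_k\in K_k,\qquad (J^\top\pi-\Theta y)_k\in N_{K_k}(y_k)\qquad(k\ne i).$$
Multiplying the last inclusions by $y_k$ and summing gives
$$\pi_iy_i=-\sum_{k\ne i}\theta_ky_k^2. \tag{3.14}$$

For $y_i=\pm1$, the definition of a response is the system of optimality conditions of the convex quadratic program (3.12). That program attains its infimum whenever it is feasible. Thus a response with $y_i=\pm1$ exists exactly when $\rho_i^\pm<\infty$, and it satisfies $\pi_i=\mp\rho_i^\pm$. If $\rho_i^-=\infty$, Farkas' lemma gives a response with $y=0$ and $\pi_i=1$.

(i) We have $a_i^*+2b_i^*q_i^*=\lambda_i^*-\bar\mu_i^*$. Raise the bid until $a_i+2b_iq_i^*=\lambda_i^*$, and set $\bar\mu_i=0$. This gives another solution of $MPCC_i$ with the same $m_i$ and $\rho_i^\pm$. So we may assume that $\mu_i^*=\bar\mu_i^*=0$, and the hypothesis then says that the marginal bid $a_i+2b_iq_i^*$ can still be raised. By Lemma 3.5, we may work in the submarket.

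Let $(y,\pi)$ be a response with $y_i\le0\le\pi_i$. Choose a feasible direction $(\dot a,\dot b)$ of $X_i$ at $x_i^*$ with
$$\dot a+2q_i^*\dot b=\pi_i-2b_i^*y_i\ \ (\ge0).$$
For small $\tau>0$, put
$$x_i(\tau)=x_i^*+\tau(\dot a,\dot b),\qquad u(\tau)=u^*+\tau y,\qquad \lambda(\tau)=\lambda^*+\tau\pi,$$
and keep $\mu_i=\bar\mu_i=0$. By (∗), the other bound multipliers can be moved by $O(\tau)$ so that (2.3) holds and $\bar\gamma_k-\gamma_k$ changes by $\tau(J^\top\pi-\Theta y)_k$.

The resulting point $w(\tau)$ satisfies $E=O(\tau^2)$ and $h=O(\tau^2)$. By Theorem 3.3, it lies within $O(\tau^2)$ of a feasible point of $MPCC_i$. Local optimality of $w^*$ therefore gives
$$m_iy_i+q_i^*\pi_i\le0. \tag{3.15}$$
This excludes the response with $y=0$ and $\pi_i=1$, so $\rho_i^-<\infty$. Taking $(y_i,\pi_i)=(-1,\rho_i^-)$ proves (i).

(ii) Argue in the same way, lowering the bid to make $\mu_i^*=0$ and using the response with $(y_i,\pi_i)=(1,-\rho_i^+)$. If $q_i^*=0$, change only $a_i$ and apply Theorem 3.3 with $b_i$ fixed.

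For the converse we use the linearization argument of [9, 17]. In the submarket, replace $F$ and $f_i$ by their first order expansions at $w^*$. By (∗), a feasible point of the linearized problem near $w^*$ defines a response $(y,\pi)=(u-u^*,\lambda-\lambda^*)$. We claim that it satisfies (3.15).

If $y_i\ne0$, this follows from (3.13) by positive homogeneity. If $y_i=0$, then (3.14) gives $\theta_ky_k=0$, and hence $(J^\top\pi)_k\in K_k^\circ$, for all $k\ne i$. By (3.13), the program defining $\rho_i^-$ has a feasible point $y'$. Then $0=\pi^\top Jy'\le-\pi_i$, and (3.15) follows again.

Thus $w^*_P$ is a local solution of the linearized problem. The graph of the perturbation mapping of that problem is a finite union of polyhedra, so the mapping is calm [15]. Proposition 3.1 and Lemma 3.5(ii) complete the proof. □

### 3.5. Application to simple electricity markets

The first example shows that Theorem 3.2 covers equilibria at which the hypothesis of ([2], Thm. 3.2) is false.

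**Example 3.7.** Take the triangle with lines $12$, $23$, $31$, each with $L_e=1$ and flow bounds $\pm\frac12$. Let $\overline Q=(1,1,1)$, $D=(1,0,0)$, $X_1=\{(0,0)\}$ and $X_2=X_3=\{0\}\times[1,2]$. The costs are arbitrary.

For every admissible bid, the only ISO solution is $q=(1,0,0)$, $t=0$. The equation $E_2=0$ gives $\lambda_2=0$, and then all multipliers vanish. Every admissible bid therefore yields a variational equilibrium $w^*$.

Replacing $t^*$ by $(\varepsilon,\varepsilon,\varepsilon)$ gives a point of $\Psi_1(p)$ with $|p|=\sqrt3\,\varepsilon^2$. On the other hand, every point of $\Psi_1(0)$ near $w^*$ has $t_e\le0$ for some $e$. Indeed, its prices are either all positive or all zero.

* If they are positive, then $t_{jl}>0$ implies $\lambda_l>\lambda_j$. This cannot hold around a cycle.
* If they are zero, then $q_2=q_3=0$, and summing the balances gives $t=0$.

Hence neither $\Psi_1$ nor $\Psi_{X^1}$ is calm at $(0,w^*)$.

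The second example shows that, at a zero price, neither global optimality nor positivity of the capacities can simply be dropped.

**Example 3.8.** Take one line $e=12$ with $L_e=1$ and flow bounds $\pm1$. Let $D=(0,\frac12)$, $\overline Q_1=2$, $C_1(q_1)=q_1$, $X_1=[0,1]\times\{0\}$ and $X_2=\{(2,0)\}$. Consider the KKT point with
$$a_1^*=0,\quad q^*=(\tfrac32,0),\quad t^*=1,\quad \lambda^*=(0,1),\quad \mu_2^*=1,$$
all other multipliers being zero.

Every KKT point with $q_2=0$ has $t=1$, $\lambda_1=0$ and $q_1\ge\frac32$. So $w^*$ is a variational equilibrium if $\overline Q_2=0$. If $\overline Q_2>0$, it is a local solution of both MPCCs, because $\mu_2^*>0$.

However, $w^*$ is not M-stationary for producer 1. Conditions (3.2)–(3.4) give $v_1\ge0$, $\zeta_1=-1$ and $\bar\eta_e=v_e+2$. Then (3.5) gives $\frac32+v_1-2v_e\le0$. Thus $v_e>0$ and $\bar\eta_e>0$, contrary to (3.4).

The last example shows that (3.13) is strictly stronger than M-stationarity. It also shows that Theorem 3.2 does not extend to strong stationarity, which requires $v,\eta\le0$ in the case $r=r'=0$ of the definition of $\Gamma$.

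**Example 3.9.** Take lossless lines $21$ and $31$ with flow bounds $\pm5$. Let $D=(2,0,0)$, $\overline Q=(3,1,3)$ and $C_1(q_1)=q_1$. For a parameter $r>0$, let
$$X_1=[\tfrac12,3]\times[\tfrac14,1],\qquad X_2=\{(1,\tfrac12)\},\qquad X_3=\{(2,\tfrac r2)\}.$$
Consider the KKT point with $x_1^*=(1,\frac12)$, $q^*=(1,1,0)$, $t^*=(1,0)$, $\lambda^*=(2,2,2)$ and zero bound multipliers.

Here $m_1=1$, $\rho_1^-=r$ and $\rho_1^+=1$, so (3.13) holds for producer 1 exactly when $r\le1$. We show in the Appendix that $w^*$ is an equilibrium exactly when $r\le1$. We also show that, for every $r>0$, it is M-stationary but not strongly stationary.

## Appendix

We verify the statements made in Example 3.9.

*The resistances.* We have $K_2=\mathbb R_-$, $K_3=\mathbb R_+$, $\theta_2=1$ and $\theta_3=r$. The lines are free and lossless, so (3.12) minimizes $y_2^2+ry_3^2$ subject to $y_2\le0\le y_3$ and $y_2+y_3=\mp1$. This gives $\rho_1^+=1$ and $\rho_1^-=r$.

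*Equilibrium.* At every KKT point with admissible bids, the flow bounds are inactive. The price is therefore a common value $\lambda>0$, and $q_1+q_2+q_3=2$. When all bids are fixed at $x^*$, total supply is strictly increasing in $\lambda$ near $2$, so the KKT point is unique. Thus $w^*$ solves $MPCC_2$ and $MPCC_3$.

For producer 1, if $q_1<1$, then $q_2=1$ and $\lambda=2+r(1-q_1)$. If $q_1\ge1$, then $\lambda\le3-q_1$. For $r\le1$, the profit is therefore at most $q_1(2-q_1)\le1$, and the value $1$ is attained at $w^*$. For $r>1$, Theorem 3.6 shows that $w^*$ is not an equilibrium.

*Stationarity.* Theorem 3.2 gives M-stationarity for producers 2 and 3. For producer 1, conditions (3.2)–(3.5) hold with $\zeta=(1,1,1)$, $v_2=v_{21}=-1$, $\eta_3=-1$, and all other components zero.

In any solution of these conditions, (3.2) forces $v_1=0$, and (3.3) then gives $\zeta_1=\zeta_2=1$ and $v_2+1-\bar\eta_2=0$. Strong stationarity would require $-v_2\le0$ and $\bar\eta_2\le0$, which is impossible.
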